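# WHEN TO STOP RANDOM SEARCH: A PHASE TRANSITION AT FOUR EFFECTIVE HYPERPARAMETERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random search eventually finds good hyperparameters, but it does not announce when it has. We determine how many training runs it takes to return hyperparameters within $\varepsilon$ of the unknown optimum, with probability $1-\delta$, using the scores alone. Our results are asymptotic as $\varepsilon\to0$. They assume the mean scores have the tail of the quadratic distribution, up to a power-law remainder, with all parameters unknown. Let $p$ be the chance that one draw is good enough, and let $\gamma$ be the effective number of hyperparameters. Without noise, a fixed budget needs $\log(1/\delta)/p$ runs. For $\gamma<4$, we prove that optimal stopping multiplies this cost by $\sin(\pi\gamma/2)/(\pi(1-\gamma/2))$ as $\delta\to0$. For $\gamma\ge4$, the logarithm disappears, and one can stop as cheaply as an oracle that knows the optimum. The transition survives normal noise of known variance when retraining is allowed. There we find the optimal cost up to constants for $\gamma<4$, and with its exact constant for $\gamma\geq4$. At $\gamma=4$, it is $4(1-\delta)\sigma^2\varepsilon^{-2}\log(1/\varepsilon)\log\log(1/\varepsilon)$.

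# 1 INTRODUCTION

Every hyperparameter search ends with a decision to stop. Stopping early leaves a model undertuned, and stopping late wastes compute. The decision would be easy if we knew the best possible score, but that score must be learned from the search itself.

*An Asymptotic Theory of Random Search for Hyperparameters in Deep Learning* (see Lourie et al., 2025) opens by asking how much a search should cost. It shows that the best scores follow a simple law, governed by the optimum $\beta$, the effective number of hyperparameters $\gamma$, a concentration parameter, and the seed noise $\sigma$. Given these parameters, the law predicts the tuning curve. It leaves open when to stop if they are unknown, and what not knowing them costs.

We answer both questions. There are two natural benchmarks. Suppose one draw lands within $\varepsilon$ of the optimum with probability $p$. An oracle that knows $\beta$ stops at the first such draw, after $1/p$ runs on average. A fixed budget needs about $\log(1/\delta)/p$ runs to succeed with probability $1-\delta$. This is the familiar rule that 60 runs reach the top 5% with 95% confidence.

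The effective number of hyperparameters decides which benchmark is attainable. At $\gamma=2$, the fixed budget cannot be improved. At $\gamma=1$ and $\gamma=3$, the best rule costs $2/\pi$ times as much as $\delta\to0$. From $\gamma=4$ on, the best rule matches the oracle. Thus, a problem with more effective hyperparameters takes longer to search, but recognizing success becomes free.

---

**The Cost of Stopping Random Search**

The optimal expected number of runs as $\varepsilon\to0$, for procedures that see only scores, under the tail condition (1):

| | No noise | Fixed, known noise $\sigma>0$, with $\delta\le 1/4$ |
|---|---|---|
| $\gamma<4$ | $\dfrac{\sin(\pi\gamma/2)}{\pi(1-\gamma/2)}\cdot\dfrac{\log(1/\delta)}{p}$, as $\delta\to0$ | $\Theta_\gamma\!\left(\dfrac{\sigma^2}{\varepsilon^2}\log\dfrac1\delta\right)$ |
| $\gamma=4$ | $(1-\delta)/p$ | $(1-\delta)\dfrac{4\sigma^2}{\varepsilon^2}\log\dfrac1\varepsilon\,\log\log\dfrac1\varepsilon$ |
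| $\gamma>4$ | $(1-\delta)/p$ | $(1-\delta)A/p$, with $A$ defined in (4) |

These costs are attained without knowing $\beta$, $\gamma$, or $p$.

---

# 2 AN ASYMPTOTIC THEORY OF STOPPING

We first set up the problem, then treat exact scores, and then add noise. All proofs are in §A.

## 2.1 FORMALIZING STOPPING

Random search draws independent configurations $\boldsymbol X_i$ with mean scores $g(\boldsymbol X_i)$. Let $\beta$ be the best mean score. Call $\Delta_i=\beta-g(\boldsymbol X_i)$ the *gap*, and let $G$ be its CDF. An *instance* is a pair $(\beta,G)$.

For real $\gamma,\kappa>0$ and $B\ge1$, the class $\mathcal C(\gamma,\kappa,B)$ contains the instances with $G$ supported on $[0,B]$ and, for some $\omega\in[1/B,B]$,

$$\left|\frac{G(x)}{\omega x^{\gamma/2}}-1\right|\le Bx^\kappa\qquad\text{for all }x>0. \tag{1}$$

An instance *has dimension $\gamma$* if it lies in one of these classes.

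Condition (1) is the limit theorem of Lourie et al. (2025), with a rate. For example, let $g$ be thrice continuously differentiable on a compact subset of $\mathbb R^\gamma$, with a unique, interior, nondegenerate maximum. Let the search density be positive and Lipschitz near it. Then $\{\beta-g\le x\}$ lies between two dilates of the Taylor ellipsoid by factors $1\pm O(\sqrt x)$, so (1) holds with $\kappa=1/2$. Hyperparameters that do not affect $g$ change nothing.

A *run* of configuration $i$ reveals $\beta-\Delta_i+\sigma Z$, where $Z$ is a fresh standard normal. A *procedure* is given $\varepsilon$, $\delta$, and $\sigma$, and may be randomized. At each step, it either draws and runs a new configuration or retrains an old one. After $N$ runs, it returns one of its configurations. It *errs* if that configuration's gap exceeds $\varepsilon$. Like the usual estimators of the tuning curve, a procedure sees the scores but not the hyperparameter values.

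A procedure is *$\delta$-valid at $\gamma$* if, for every $\kappa$ and $B$,

$$\limsup_{\varepsilon\to0}\ \sup_{\mathcal C(\gamma,\kappa,B)}\mathbb P(\text{error})\le\delta. \tag{2}$$

Throughout, $p:=G(\varepsilon)\sim\omega\varepsilon^{\gamma/2}$.

## 2.2 THE DETERMINISTIC CASE

To stop, we must rule out that the optimum lies $\varepsilon$ above our best score. There are two kinds of evidence. First, no higher score has appeared. Second, the scores below the best are spaced as they should be if the optimum is close. A fixed budget uses only the first kind.

The value of the second kind depends on $\gamma$. At $\gamma=2$, the density is flat near the optimum, so the spacings say nothing. As $\gamma$ approaches 4, the information in the spacings diverges. The exact trade-off is

$$s(\gamma):=\frac{\sin(\pi\gamma/2)}{\pi(1-\gamma/2)}\quad(0<\gamma<4),\qquad s(2):=1,\qquad s(\gamma):=0\quad(\gamma\ge4). \tag{3}$$

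**Theorem 1.** *Let $\sigma=0$ and $\delta\in(0,1)$.*

*(a) If a procedure is $\delta$-valid at $\gamma$, then at every instance of dimension $\gamma$,*
$$\liminf_{\varepsilon\to0}p\,\mathbb E N\ \ge\ \max\{1-\delta,\ s(\gamma)\log(1/\delta)\}.$$

*(b) There is a single procedure that is $\delta$-valid at every $\gamma>0$ and satisfies, at every instance of dimension $\gamma$,*
$$\limsup_{\varepsilon\to0}p\,\mathbb EN\ \le\ \begin{cases}(1+r_\gamma(\delta))\,s(\gamma)\log(1/\delta)&\gamma<4,\\ 1-\delta&\gamma\ge4.\end{cases}$$
*Here $r_\gamma(\delta)\to0$ as $\delta\to0$, and $r_2(\delta)=0$ for every $\delta$.*

The lower bound $1-\delta$ holds even if the instance is known. That factor only reflects the option to give up with probability $\delta$. Without this option, our procedure for $\gamma\ge4$ uses $(1+o(1))/p$ runs, and its error probability tends to zero.

The other lower bound does not depend on the breadth of the class. When the true distribution is exactly quadratic, the proof compares it only with other quadratic distributions.

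## 2.3 THE STOCHASTIC CASE

With noise, a procedure must also decide which configurations to retrain. Dismissing one with gap $x$ takes about $\sigma^2/x^2$ runs, and $\mathbb E[\Delta^{-2}]$ is finite exactly when $\gamma>4$. Thus, the same critical dimension appears for a second reason.

Above it, the cost goes to screening ordinary configurations. Let $\tau\in\{1,\dots,m\}$ range over stopping times for the sequence $-\Delta+\sigma Z_1,\,-\Delta+\sigma Z_2,\dots$ Write $\mathbb P_x$ for the law when $\Delta=x$, and $\mathbb E$ for the expectation when $\Delta\sim G$. Define

$$A_m:=\inf_\tau\frac{\mathbb E\tau}{\mathbb P_0(\tau=m)},\qquad A:=\sup_mA_m. \tag{4}$$

This is the cost of a screen divided by the chance that an optimal configuration passes it.

**Theorem 2.** *Fix $\sigma>0$ and $\delta\in(0,1/4]$. There is a single procedure that is $\delta$-valid at every $\gamma>0$ and satisfies, at every instance of dimension $\gamma$, as $\varepsilon\to0$,*

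$$\mathbb EN\le(1+o(1))\cdot\begin{cases}C_\gamma\,\sigma^2\varepsilon^{-2}\log(1/\delta)&\gamma<4,\\ 4(1-\delta)\,\sigma^2\varepsilon^{-2}\log(1/\varepsilon)\log\log(1/\varepsilon)&\gamma=4,\\ (1-\delta)A/p&\gamma>4.\end{cases}$$

*In the last case, $A<\infty$. Conversely, any procedure with error probability at most $\delta+o(1)$ at an instance satisfies the reverse inequalities there, with some $c_\gamma>0$ in place of $C_\gamma$. This holds even if the procedure knows the instance.*

The deep learning examples in the source paper have $\gamma\in\{1,2\}$ and small noise. For such problems, the constants of Theorem 1 persist, even when the noise is much larger than the tolerance.

**Theorem 3.** *Let $\gamma<4$, and let $\sigma$ depend on $\varepsilon$. If $\sigma=o(\varepsilon^{1-\gamma/4})$, then Theorem 1(a) holds, and a procedure that is $\delta$-valid at $\gamma$ attains the bound in Theorem 1(b) without being told $\gamma$. If $\sigma/\varepsilon^{1-\gamma/4}\to\infty$ and $\delta\le1/4$, then every procedure that is $\delta$-valid at $\gamma$ has $p\,\mathbb EN\to\infty$.*

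# 3 RELATED WORK

Random search is a standard baseline for tuning (Bergstra & Bengio, 2012), and the tuning curve summarizes its progress (Dodge et al., 2019; Lourie et al., 2024). Lourie et al. (2025) give the limit law we build on. Lourie et al. (2026) use it to quantify convergence under a fixed budget.

Global optimization has long used the top order statistics to form confidence intervals and stopping rules (de Haan, 1981; Zhigljavsky & Hamilton, 2010). Goldenshluger & Zeevi (2022) study optimal stopping under an unknown distribution through its extreme-value type. A recent preprint (arXiv:2612.07517) studies the value of knowing the optimum when allocating restarts. Our question is the least expected cost of a fixed-confidence guarantee.

The tail exponent $\gamma/2=2$ is a classical boundary for *estimating* an endpoint (Woodroofe, 1972; Hall, 1982; Smith, 1985). Our Proposition A.5 is a version of that phenomenon. Ibragimov & Has'minskii (1981) study the Poisson limits below this boundary, and Hayashi (2010) computes limiting Rényi divergences for such nonregular shifts. Our lower bound uses the standard change of measure from sequential testing (Chernoff, 1959). To our knowledge, the resulting optimal stopping cost is new.

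With noise, our model is an infinitely many-armed bandit. Carpentier & Valko (2015) found that the fixed-budget regret rate changes at the same exponent, with logarithmic gaps at and above it. We obtain exact fixed-confidence asymptotics in that range. Aziz et al. (2018) consider arbitrary reservoirs, where reaching the top $p$ fraction costs at least order $\log(1/\delta)/p$. Ratios like (4) arise in search among known alternatives (Lai et al., 2011). Our retraining routine adapts the elimination method of Karnin et al. (2013), and our lower bound at $\gamma=4$ adapts Farrell's (1964) iterated-logarithm argument.

# 4 CONCLUSION

The effective number of hyperparameters determines what it costs to know that a search has converged. Below four, the cost grows like $\log(1/\delta)$. From four on, confidence is free to leading order, both without noise and at any fixed noise level.

These results are asymptotic, and we have not tuned the procedures for small budgets. Two constants remain open for $\gamma<4$: the noiseless one at a fixed $\delta$ when $\gamma\neq2$, and the one at a fixed noise level.

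# REFERENCES

- *Allocating restarts across instances: The no-information ceiling and the value of knowing the optimum* (2026). arXiv:2612.07517.
- Aziz, Anderton, Kaufmann & Aslam (2018). Pure exploration in infinitely-armed bandit models with fixed-confidence. *ALT*.
- Bergstra & Bengio (2012). Random search for hyper-parameter optimization. *JMLR*.
- Carpentier & Valko (2015). Simple regret for infinitely many armed bandits. *ICML*.
- Chernoff (1959). Sequential design of experiments. *Ann. Math. Statist.*
- de Haan (1981). Estimation of the minimum of a function using order statistics. *JASA*.
- Dodge, Gururangan, Card, Schwartz & Smith (2019). Show your work. *EMNLP*.
- Even-Dar, Mannor & Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- Farrell (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*
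- Goldenshluger & Zeevi (2022). Optimal stopping of a random sequence with unknown distribution. *Math. Oper. Res.*
- Hall (1982). On estimating the endpoint of a distribution. *Ann. Statist.*
- Hayashi (2010). Limiting behavior of relative Rényi entropy in a non-regular location shift family. *Ann. Inst. Statist. Math.*
- Ibragimov & Has'minskii (1981). *Statistical Estimation: Asymptotic Theory*.
- Karnin, Koren & Somekh (2013). Almost optimal exploration in multi-armed bandits. *ICML*.
- Lai, Poor, Xin & Georgiadis (2011). Quickest search over multiple sequences. *IEEE Trans. Inf. Theory*.
- Lourie, Cho & He (2024). Show your work with confidence. *NAACL*.
- Lourie, He & Cho (2025). Hyperparameter loss surfaces are simple near their optima. *COLM*. arXiv:2510.02721.
- Lourie, Cho, Ullrich & Lotfi (2026). Small-scale experiments: Are we there yet? arXiv:2608.11859.
- Pickands (1975). Statistical inference using extreme order statistics. *Ann. Statist.*
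- Smith (1985). Maximum likelihood estimation in a class of nonregular cases. *Biometrika*.
- Woodroofe (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Ann. Math. Statist.*
- Zhigljavsky & Hamilton (2010). Stopping rules in k-adaptive global random search algorithms. *J. Global Optim.*

# A PROOFS & THEOREMS

Write $a=\gamma/2$, $\ell=\log(1/\varepsilon)$, and $\lambda=\log\ell$. Unless stated otherwise, asymptotics are as $\varepsilon\to0$, uniformly over a fixed class $\mathcal C(\gamma,\kappa,B)$. Unsubscripted constants may depend on the class and on fixed parameters. Note that (1) gives $G(x)\le Cx^a$ for all $x$. In lower bounds, we may assume $\mathbb EN<\infty$.

To *cap* a stage means to end it with an arbitrary output once it reaches a stated number of runs.

## A.1 LEARNING THE TAIL

First, we remove the need to know $a$ and $\omega$.

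**Proposition A.1.** *Let $\sigma$ be bounded. With $\varepsilon^{-o(1)}$ runs, one can estimate $a$, $\omega$, and the law of $\beta-\Delta$ (in Wasserstein-1 distance) to within $O(e^{-c\sqrt\ell})$, except with probability $O(\exp(-e^{\sqrt\ell}))$.*

*Proof.* Let $u=e^{-\sqrt\ell}$. Draw $\lceil u^{-4}\rceil$ configurations, and average $1+\lceil\sigma^2e^{3\ell^{2/3}}\rceil$ runs of each. Except with the stated probability, two things hold. Every average is within $e^{-\ell^{2/3}}$ of its mean. Also, by the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical CDF of the means is within $u^{3/2}$ of the truth. Since the support is bounded, this gives the Wasserstein bound.

Let $y_i$ be the upper $2^iu$-quantile of the averages, for $i=0,1,2$. By (1),
$$\beta-y_i=(2^iu/\omega)^{1/a}(1+O(u^c)).$$
Following Pickands (1975), define
$$2^{1/\hat a}=\frac{y_1-y_2}{y_0-y_1},\qquad \hat\omega=u\left(\frac{2^{1/\hat a}-1}{y_0-y_1}\right)^{\hat a}.$$
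Both estimates have error $O(u^c\sqrt\ell)$. $\square$

Every procedure below starts with this pilot, then uses fresh configurations. It rounds $\hat a$ to 2 when $|\hat a-2|\le1/\ell$, so for small $\varepsilon$ it selects the correct case among $a<2$, $a=2$, and $a>2$. We cap the whole procedure at $e^{\ell^2}$ runs, so a failed pilot adds $o(1)$ to $\mathbb EN$.

After a successful pilot, the estimates of $\omega x^a$ and its inverse have relative error $O(\ell e^{-c\sqrt\ell})$ at all scales polynomial in $\varepsilon$. This is smaller than any power of $1/\ell$ and affects none of the estimates below. We therefore write $a,\omega,p$ when describing procedures.

## A.2 THE DETERMINISTIC CASE

For $0<a<2$, define
$$v(x)=(1+1/x)^{a-1},\qquad \varphi=v-1-\log v.$$
Since $v$ tends monotonically to 1, the function $\varphi$ is nonnegative and nonincreasing.

**Proposition A.2.** *For $0<a<2$, we have $I:=1+\int_0^\infty\varphi(x)\,d(x^a)=1/s(2a)$.*

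*Proof.* The integrand is
$$a(1+x)^{a-1}-ax^{a-1}-(a-1)\,ax^{a-1}\log(1+1/x).$$
For $0<a<1$, the first two terms together integrate to $-1$. Integration by parts gives
$$\int_0^\infty ax^{a-1}\log(1+1/x)\,dx=\int_0^\infty\frac{x^{a-1}}{1+x}\,dx=\frac\pi{\sin\pi a}.$$
Thus $I=\pi(1-a)/\sin\pi a$. The integrand is $O(x^{\operatorname{Re}a-3})$ at infinity, so both sides are analytic on $0<\operatorname{Re}a<2$. The identity extends to that strip. $\square$

Next, we raise the optimum while changing the scores very little.

**Proposition A.3.** *Let $\gamma<4$, and let $N_0$ count the configurations drawn. At any noise level, a procedure that is $\delta$-valid at $\gamma$ has $\liminf p\,\mathbb EN_0\ge s(\gamma)\log(1/\delta)$ at every instance of dimension $\gamma$.*

*Proof.* Let $\varepsilon'=(1+1/\ell)\varepsilon$ and $V(x)=v(x/\varepsilon')$. We build an alternative instance with optimum $\beta+\varepsilon'$. Weight the original law at each mean $\beta-x$ by $V(x)$. Add mass $\omega\,d(y^a)$ at the means $\beta+\varepsilon'-y$, for $0\le y\le\varepsilon'$. Then divide by the total mass, $T=\omega\varepsilon'^a+\mathbb EV(\Delta)$.

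By $G(x)\le Cx^a$ and dominated convergence,
$$\mathbb E\varphi(\Delta/\varepsilon')=\int_0^\infty G(\varepsilon'x)(-\varphi'(x))\,dx=(I-1+o(1))\,p.$$
Also $\mathbb E\log V(\Delta)\to0$, so $T\to1$. The Kullback–Leibler divergence from the original law of the means to the alternative is
$$\mathrm{KL}=\log T-\mathbb E\log V(\Delta)\le\omega\varepsilon'^a+\mathbb E\varphi(\Delta/\varepsilon')=(I+o(1))\,p. \tag{5}$$

We check that the alternatives lie in one fixed class. Let $e(x)=G(x)-\omega x^a=O(x^{a+\kappa})$. At $y=x+\varepsilon'$, the alternative gap CDF is
$$\frac1T\left(\omega y^a+\int_0^xV\,de\right).$$
Since $|V'(z)|\le V(z)/z$, integration by parts bounds the integral in absolute value by
$$Cx^{1+\kappa}y^{a-1}+C\int_0^xz^\kappa(z+\varepsilon')^{a-1}dz\le Cy^{a+\kappa}.$$
For $y\le\varepsilon'$, the CDF is exactly $\omega y^a/T$. Thus (1) holds with a larger, fixed $B$.

Consider the event that the procedure returns a mean at most $\beta$. It has probability 1 in the original instance. In the alternative it is an error, so it has probability at most $\delta+o(1)$. Changing measure, then applying Jensen's inequality and Wald's identity, gives
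$$\delta+o(1)\ge\mathbb E\prod_{i\le N_0}\frac{V(\Delta_i)}T\ge\exp(-\mathrm{KL}\cdot\mathbb EN_0).$$
Now apply (5) and Proposition A.2. $\square$

A goodness-of-fit test attains this bound. Define
$$L=\log\frac4\delta,\qquad R=\log L,\qquad I_R=1+\int_{1/R}^R\varphi\,d(x^a)-\frac{2\log2R}R,\qquad t=\frac L{I_R}.$$

**The two-stage rule.** If $R<4/a$ or $I_R<1+1/L$, draw $\lceil\log(1/\delta)/p\rceil$ configurations and stop. Otherwise, draw $\lceil t/p\rceil$ configurations. Let $H(x)$ count those within $x\varepsilon$ of the best, excluding the best itself. Stop if
$$\sup_{0\le x\le R}|H(x)-tx^a|\le t/R. \tag{6}$$
If (6) fails, continue to $\lceil L/p\rceil$ configurations in total. In every case, return the best.

**Proposition A.4.** *For $\sigma=0$ and $\gamma<4$, the two-stage rule is $\delta$-valid and satisfies the bound in Theorem 1(b).*

*Proof.* The fixed budget errs with probability tending to $\delta$. It is always used when $a=1$, since then $\varphi=0$. When $a\ne1$, we have $I_R\to I>1$ as $\delta\to0$, so the test is used for all small $\delta$.

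Along any sequence of instances in the class, the first-stage points $\Delta_i/\varepsilon$ converge to a Poisson process with mean measure $t\,d(x^a)$. The smallest point $u$ and the statistic in (6) are almost surely continuous functions of this process. By the portmanteau theorem, it suffices to work in the limit.

In the limit, $u^a$ is exponential with rate $t$. Given $u$, the process $H$ is Poisson with mean measure $t\,v(x/u)\,d(x^a)$.

*Validity.* Fix $u\ge1$. Let $f(x)=-\log v(x/u)$ on $(1/R,R]$, and $f=0$ elsewhere. Its total variation is at most $2\log(2uR)$. Thus, by integration by parts, (6) implies
$$\int f\,dH\ge t\int f\,d(x^a)-\frac{2t}R\log(2uR).$$
The Poisson exponential formula gives
$$\mathbb E\big[e^{\int f\,dH}\,\big|\,u\big]=\exp\Big(t\int_{1/R}^R(1-v(x/u))\,d(x^a)\Big).$$
By Markov's inequality and $\varphi(x/u)\ge\varphi(x)$,
$$\mathbb P\big((6)\mid u\big)\le\exp\Big(-t\int_{1/R}^R\varphi(x/u)\,d(x^a)+\frac{2t}R\log(2uR)\Big)\le e^{-t(I_R-1)}u^{2t/R}.$$
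Put $y=u^a$. Since $R\ge4/a$, we have $u^{2t/R}\le e^{t(y-1)/2}$. Therefore,
$$\mathbb P\big((6),\,u\ge1\big)\le e^{-t(I_R-1)}\int_1^\infty te^{-ty}e^{t(y-1)/2}\,dy=2e^{-L}.$$
The second stage errs with probability at most $e^{-L}$. The total is at most $3\delta/4$.

*Cost.* Now let $\delta\to0$, so that $t\asymp e^R$. With probability tending to 1, we have $u\le(R/t)^{1/a}$. The conditional mean of $H(x)$ is $t((u+x)^a-u^a)$, which then differs from $tx^a$ by $O(t(u^a+uR))=o(t/R)$ on $[0,R]$. By Kolmogorov's inequality, the largest fluctuation about that mean has order $\sqrt{tR^a}=o(t/R)$. So (6) holds strictly with probability tending to 1, and
$$\limsup_{\varepsilon\to0}p\,\mathbb EN\le t+o(L)=(1+o(1))L/I.\qquad\square$$

For $\gamma\ge4$, we can locate the optimum before drawing any configuration within $\varepsilon$ of it. From here on, let $\eta=\lambda^{-1/16}$.

**Proposition A.5.** *Let $a\ge2$, $J=\lceil\sqrt\lambda\rceil$, and $K=4^J$. Set $t=\lambda^{-1/4}$ if $a=2$, and $t=\lambda^{-3}$ if $a>2$. Draw $n=\lceil t/p\rceil$ configurations, with means $\mu_{(1)}\ge\mu_{(2)}\ge\cdots$. Define*
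$$x_k=\Big(\frac k{(n+1)\omega}\Big)^{1/a},\qquad\hat\beta=\frac1J\sum_{k\in\{2^{J+1},2^{J+2},\dots,2^{2J}\}}(\mu_{(k)}+x_k).$$
*Then $|\hat\beta-\beta|\le\eta\varepsilon/2$, except with probability $O(\eta)$.*

*Proof.* Write $\beta-\mu_{(k)}=G^{-1}(U_{(k)})$, with uniform order statistics $U_{(k)}=\frac k{n+1}(1+e_k)$. Their standard moment formulas give
$$\mathbb Ee_k=0,\qquad0\le\mathbb Ee_ke_{k'}\le1/\max(k,k').$$
With probability at least $1-1/\ell$, we have $U_{(K)}\le\ell K/n$. Then (1) gives, for all $k\le K$,
$$\beta-\mu_{(k)}=x_k(1+e_k)^{1/a}+O(\varepsilon^{1+\kappa/2}).$$
Also $|(1+e)^{1/a}-1-e/a|\le e^2$ for $e\ge-1$.

Let $z$ be the maximum of $x_k/\sqrt k$ over the indices in the sum. Then $z\le C\varepsilon t^{-1/a}2^{-J(1/2-1/a)}$. Because the indices are dyadic,
$$\mathbb E\Big(\frac1J\sum_kx_ke_k\Big)^2\le\frac{z^2}{J^2}\sum_{k,k'}\sqrt{\frac{\min(k,k')}{\max(k,k')}}\le\frac{Cz^2}J,\qquad\mathbb E\,\frac1J\sum_kx_ke_k^2\le z2^{-J/2}.$$
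For both choices of $t$, we have $z/\sqrt J=O(\eta^2\varepsilon)$. Markov's inequality finishes the proof. $\square$

***Proof of Theorem 1.*** Some drawn configuration has gap at most $\varepsilon$ with probability at most $p\,\mathbb EN$. This gives the bound $1-\delta$, and Proposition A.3 gives the rest of (a). Proposition A.4 gives (b) for $\gamma<4$.

For $\gamma\ge4$, compute $\hat\beta$ using $o(1/p)$ runs. Then draw until a score reaches $\hat\beta-(1-\eta)\varepsilon$, with a cap of $\eta^{-1/2}/p$ runs.

If $|\hat\beta-\beta|\le\eta\varepsilon$, every accepted configuration has gap at most $\varepsilon$. Each draw is accepted with probability at least $G((1-2\eta)\varepsilon)\sim p$, so the cap is reached with probability $o(1)$. An inaccurate $\hat\beta$ has probability $O(\eta)$ and contributes $O(\eta^{1/2}/p)$ to the expected cost.

Thus, the error probability is $o(1)$ and $\mathbb EN\le(1+o(1))/p$. Finally, with probability $\delta$, skip all of this and return the first draw. $\square$

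## A.3 THE STOCHASTIC CASE

We use median elimination (Even-Dar et al., 2006). Among $k$ configurations, it finds one within $h$ of the best mean, with probability at least $1-\xi$, using at most $Ck(1+\sigma^2/h^2)\log(1/\xi)$ runs, for $\xi\le1/2$. Its proof uses only sub-Gaussian tail bounds, so it applies to normal noise. Retraining the winner then estimates the best mean to within $h$, at the same order of cost.

**The retraining routine.** The inputs are $n$ fresh configurations, a window $w$, and $\xi\le2^{-a-1}$. Let $h_j=2^jw$ and $\xi_j=\xi/(j+1)^2$. Let $j_*\ge0$ be the first index with $h_{j_*}\ge\sigma\ell$.

Run each configuration once, and keep those within $2h_{j_*}$ of the highest score. Then, for $j=j_*,\dots,0$:

1. Compute an estimate $b$ of the best surviving mean, accurate to $h_j$ with probability at least $1-\xi_j$.
2. Run each survivor $1+\lceil2\sigma^2h_j^{-2}\log(1/\xi_j)\rceil$ more times. Drop it if the average of these runs is below $b-3h_j$.

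**Proposition A.6.** *There is an event of probability at least*
$$1-e^{-nG(w)}-2\xi(1+nG(w))-2ne^{-\ell^2/8}$$
*on which some configuration has gap at most $w$ and all such configurations survive. Restricted to this event, the expected number of survivors is at most $nq(w)$, and the expected number of runs is at most*
$$n+Cn\sum_{j=0}^{j_*}q(h_j)\big(1+\sigma^2/h_j^2\big)\log(1/\xi_j), \tag{7}$$
*where $C$ is absolute and $q(h)=\min\{1,\ C_\gamma\omega h^a+O(h^{a+1})\}$.*

*Proof.* Require that some gap is at most $w$, that every first-run noise is at most $\sigma\ell/2$ in size, and that every $b$ is accurate. Also require that no configuration with gap at most $w$ has average noise below $-h_j$ in any round $j$. A union bound gives the stated probability.

On this event, the first pass keeps all gaps up to $w$ and none above $4h_{j_*}$. In round $j$, we have $\beta-2h_j\le b\le\beta+h_j$. So gaps up to $w$ survive, while a gap above $6h_j$ survives only if its average noise exceeds $h_j$. That has conditional probability at most $2^{-a-1}$.

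Hence, a configuration with gap $x$ enters round $j$, with the requirements holding so far, with probability at most $\min\{1,(12h_j/x)^{a+1}\}$. Integrate against $G$, using $G(x)\le2\omega x^a$ near 0. The expected number of entrants is at most $nq(h_j)$, and both claims follow. $\square$

Next, we evaluate the screening cost (4).

**Proposition A.7.** *Fix $\sigma>0$. If $\gamma>4$, then $A$ is bounded on each class. If $\gamma=4$, then as $m\to\infty$,*
$$A_m\ge(1-o(1))\,2\sigma^2\omega\log m\,\log\log m.$$

*Proof.* For $\gamma>4$, stop at time $m$ or at the first $j$ when the running average falls below $-\sigma\sqrt{4\log(2j)/j}$, whichever is earlier. Then $\mathbb P_0(\tau=m)\ge1-\sum_j(2j)^{-2}\ge1/2$. By the normal tail bound, the expected time at gap $x$ is at most $C(1+x^{-2})\log(e+1/x)$. This is integrable against $G$ because $a>2$.

Now let $\gamma=4$. Put $\Lambda=\log m$ and $\pi_0=\mathbb P_0(\tau=m)$. Since $\mathbb E\tau\ge1$, we may assume $\pi_0\ge\Lambda^{-2}$. Fix a small $\theta>0$, and consider the shells $(e^{-j-1},e^{-j}]$ with $\theta\Lambda\le j\le(1/2-\theta)\Lambda$. For $x$ in shell $j$, set
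$$k_j=\lfloor e^{2j}/\Lambda^6\rfloor,\qquad k(x)=\lfloor2(1-\theta)\sigma^2x^{-2}\log\Lambda\rfloor,\qquad k_j'=\lfloor e^{2j}\Lambda\rfloor.$$
For large $m$, we have $k_j<k(x)\le k_j'<m$.

Let $S(k)=\mathbb P_0(\tau>k)$. Each integer lies in $O(\log\Lambda)$ of the intervals $(k_j,k_j']$, so
$$\sum_j\log\frac{S(k_j)}{S(k_j')}\le O(\log\Lambda)\log\frac1{\pi_0}=O(\log^2\Lambda).$$
Thus, all but $o(\Lambda)$ shells satisfy
$$S(k_j)-S(k_j')\le\Lambda^{-1+\theta/4}S(k_j). \tag{8}$$

Fix $x$ in such a shell. Let $\mathbb Q$ use gap 0 for the first $k_j$ runs and gap $x$ afterwards. Its total variation distance from $\mathbb P_x$ is at most $x\sqrt{k_j}/\sigma=o(\pi_0)$.

Under $\mathbb Q$, the log-likelihood ratio against $\mathbb P_0$ through time $k(x)$ is normal. It has mean at most $(1-\theta)\log\Lambda$ and variance at most $2\log\Lambda$, and it is independent of the first $k_j$ runs. So it exceeds $(1-\theta/2)\log\Lambda$ with probability $o(1)$. By (8),
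$$\mathbb Q(k_j<\tau\le k(x))\le o(1)S(k_j)+\Lambda^{1-\theta/2}\big(S(k_j)-S(k_j')\big)=o(S(k_j)).$$
Since $\mathbb Q(\tau>k_j)=S(k_j)\ge\pi_0$, we obtain $\mathbb P_x(\tau>k(x))\ge(1-o(1))\pi_0$.

By (1), each shell contributes $2\omega+o(1)$ to $\int x^{-2}dG$. Summing over the shells that satisfy (8),
$$\mathbb E\tau\ge(1-o(1))\,\pi_0\cdot2(1-\theta)\sigma^2\log\Lambda\cdot2\omega\,(1/2-2\theta)\Lambda.$$
Let $\theta\to0$. $\square$

***Proof of Theorem 2.*** Generate all gaps, noises, and internal randomness in advance. Let $\tau_i$ count the runs of configuration $i$. Conditional on everything except that configuration's gap and noises, whether it is drawn is determined. If it is drawn, $\tau_i$ is a stopping time for its scores.

**Lower bound for $\gamma\ge4$.** Fix an integer $m$ and $\rho\ge\varepsilon$. For any two gaps in $[0,\rho]$, the laws of the first $m$ scores are within $\rho\sqrt m/\sigma$ in total variation. So, conditionally as above, for a drawn configuration and $x\le\varepsilon$,
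$$\mathbb P_x(\tau_i\ge m)\le\frac{\mathbb E\tau_i}{A_m}+\frac{\rho\sqrt m}\sigma,\qquad\mathbb P_x(\text{return }i,\ \tau_i<m)\le\frac{\mathbb P(\text{return }i)}{G(\rho)}+\frac{\rho\sqrt m}\sigma.$$
The first bound compares $x$ with gap 0. The second compares it with a gap drawn from $G$ conditioned on $[0,\rho]$. Integrate over $x\le\varepsilon$, remove the conditioning, and sum over $i$:
$$1-\mathbb P(\text{error})\le p\,\mathbb EN\Big(\frac1{A_m}+\frac{2\rho\sqrt m}\sigma\Big)+\frac p{G(\rho)}.$$
For $\gamma>4$, take $\rho=\sqrt\varepsilon$, let $\varepsilon\to0$, and take the supremum over $m$. For $\gamma=4$, take $m=\lceil\varepsilon^{-2+4\theta}\rceil$ and $\rho=\varepsilon^{1-\theta}$. Apply Proposition A.7, use $p\sim\omega\varepsilon^2$, and let $\theta\to0$.

**Lower bound for $\gamma<4$.** Let $c=3^{1/a}$, so that $G(c\varepsilon)-G(\varepsilon)\ge p$ for small $\varepsilon$. Give each configuration an independent second gap $\Delta_i'$, drawn from $G$ conditioned on $(\varepsilon,c\varepsilon]$. Put $d_i=\Delta_i'-\Delta_i$, and let $W_i$ be the sum of its $\tau_i$ standard normal noises. Changing the gap of configuration $i$ from $\Delta_i$ to $\Delta_i'$ gives
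$$\mathbb P(\text{error})\ge\sum_i\mathbb E\Big[\mathbf 1\{\text{return }i,\ \Delta_i\le\varepsilon\}\exp\Big(-\frac{\tau_id_i^2}{2\sigma^2}-\frac{d_iW_i}\sigma\Big)\Big].$$
Wald's second identity gives $\sum_i\mathbb EW_i^2=\mathbb EN$. Write $y=c^2\varepsilon^2\mathbb EN/\sigma^2$ and $\delta'=\mathbb P(\text{error})$. By the Jensen and Cauchy–Schwarz inequalities,
$$\delta'\ge(1-\delta')\exp\Big(-\frac{y/2+\sqrt y}{1-\delta'}\Big).$$
Since $\delta'\le\delta+o(1)$ and $\delta\le1/4$, we conclude that
$$\mathbb EN\ge c_\gamma\sigma^2\varepsilon^{-2}\log(1/\delta). \tag{9}$$
This argument also allows $\sigma$ to depend on $\varepsilon$.

**Upper bound for $\gamma\ge4$.** Let $D=\varepsilon^{-2}\ell\lambda$ if $\gamma=4$, and $D=1/p$ if $\gamma>4$.

*Step 1: Locate the optimum.* Apply the retraining routine to the sample in Proposition A.5, with $w=K\varepsilon$ and $\xi=1/\ell$. Here $nG(w)\sim tK^a$, which is $\ell^{o(1)}$ and much larger than $K$. So the top $K$ configurations survive, except with probability $o(\eta)$.

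We have $\log(1/\xi_j)=O(\lambda)$. Thus (7) is $O(n\ell\lambda)$ if $\gamma=4$, and $O(n\lambda^2)$ if $\gamma>4$. Both are $O(\lambda^{-1/4}D)$.

Run each survivor $M=\lceil\sigma^2\varepsilon^{-2}\sqrt\ell\rceil$ more times. Except with probability $O(\eta)$, there are $\ell^{o(1)}$ survivors and every average is within $\varepsilon\ell^{-1/8}$ of its mean. The top $K$ order statistics then have the same accuracy. Cap this step at $\lambda^{-1/8}D$ runs. By Markov's inequality and Proposition A.5, we obtain $|\hat\beta-\beta|\le\eta\varepsilon$, except with probability $O(\eta)$. Assume this accuracy in Steps 2 and 3.

*Step 2: Test one configuration.* Let $m=\lceil\lambda\rceil$, and set
$$b_j^2=2\lambda+\lambda^{2/3}\quad(\gamma=4),\qquad b_j^2=4\log(mj)\quad(\gamma>4).$$
Run the configuration up to $M$ times. Drop it after run $j$ if its average is below $\hat\beta-\varepsilon-\sigma b_j/\sqrt j$. If it lasts $M$ runs, accept it when its average is at least $\hat\beta-(1-2\eta)\varepsilon$.

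Suppose its gap is at most $(1-4\eta)\varepsilon$. It is dropped only if a standard normal random walk crosses $-b_j\sqrt j$. For $\gamma>4$, this has probability at most $\sum_j(mj)^{-2}=o(1)$. For $\gamma=4$, split $[1,M]$ into $O(\ell\sqrt\lambda)$ geometric blocks of ratio $1+\lambda^{-1/2}$. The exponential maximal inequality bounds the probability by
$$O(\ell\sqrt\lambda)\exp\Big(-\frac{2\lambda+\lambda^{2/3}}{2(1+\lambda^{-1/2})}\Big)=o(1).$$
The final average has standard deviation at most $\varepsilon\ell^{-1/4}=o(\eta\varepsilon)$. So this configuration is accepted with probability $1-o(1)$.

A gap $x>\varepsilon$ is accepted only if its average noise is at least $\eta x$. This has probability at most $\exp(-\eta^2\sqrt\ell\,x^2/(2\varepsilon^2))$, whose integral against $G$ is $o(p)$.

Gaps up to $4\varepsilon$ contribute at most $MG(4\varepsilon)=O(\varepsilon^{a-2}\sqrt\ell)$ expected runs. A gap $x>4\varepsilon$ continues past run $j$ with probability at most
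$$\mathbb P\big(Z+b_j\ge(x-2\varepsilon)\sqrt j/\sigma\big). \tag{10}$$

For $\gamma=4$, summing (10) bounds its expected runs by $1+\sigma^2(b_1^2+1)/(x-2\varepsilon)^2$. By (1), $\int_{x>4\varepsilon}(x-2\varepsilon)^{-2}dG\sim2\omega\ell$. So one test costs at most $(1+o(1))4\sigma^2\omega\ell\lambda$ runs on average. Test fresh configurations until one is accepted. By Wald's identity, this costs at most $(1+o(1))4\sigma^2\varepsilon^{-2}\ell\lambda$. It errs with probability $o(1)$.

*Step 3: Add a screen when $\gamma>4$.* Subtract $\hat\beta$ from all scores. Choose a stopping time $\tau\le m$ that minimizes the ratio in (4) to within $1/m$, computing the numerator from the pilot's distribution of means.

Uniformly in $\tau$, the map $x\mapsto\mathbb E_x\tau$ is $(m^{3/2}/\sigma)$-Lipschitz. So Proposition A.1 makes the numerator accurate to $o(1)$, and the numerator is at least 1. Thus, with $\pi_0=\mathbb P_0(\tau=m)$, the screen costs at most $(A+o(1))\pi_0$ runs on average. In particular, $\pi_0\ge1/(A+1)$. A gap at most $\varepsilon$ passes, meaning $\tau=m$, with probability $(1+o(1))\pi_0$.

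Apply the test of Step 2, with fresh runs, only to configurations that pass. These form a fraction $O(1/m)$ of all draws. By (10), the test costs at most
$$C\log m\,(1+x^{-2})\log(e+1/x)$$
at a gap $x>4\varepsilon$. Choose $r>1$ with $2r<a$. By Hölder's inequality, testing adds $O(m^{-(1-1/r)}\log m)+MG(4\varepsilon)=o(1)$ expected runs per draw.

Each draw is accepted with probability at least $(1-o(1))\pi_0p$, and wrongly accepted with probability $o(p)$. So the search costs at most $(1+o(1))A/p$ and errs with probability $o(1)$.

*Step 4: Control failures.* In both cases, cap the search at $\eta^{-1/2}D$ runs. When $\hat\beta$ is accurate, the cap is reached with probability $o(1)$. An inaccurate $\hat\beta$ contributes $O(\eta^{1/2}D)$ to the expected cost. Giving up at the start with probability $\delta$ supplies the factor $1-\delta$.

**Upper bound for $\gamma<4$.** A *trial* applies the retraining routine with $w=\varepsilon/32$, $n=\lceil5/(\omega w^a)\rceil$, and a small constant $\xi$. It then runs each survivor $\lceil C_\gamma\sigma^2/\varepsilon^2\rceil$ times, and outputs the best average with its configuration.

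Since $a<2$, the main term of (7) is dominated by the smallest scales, and (7) is at most $(C_\gamma+o(1))\sigma^2/\varepsilon^2$. The expected number of survivors is at most $C_\gamma$. Cap the trial at a sufficiently large multiple of $\sigma^2/\varepsilon^2$. With probability at least $0.9$, its configuration has gap at most $\varepsilon/8$ and its average is within $\varepsilon/8$ of $\beta$. The constants can be chosen continuously in $\gamma$, so the pilot's estimate suffices.

The median of $O(\log(1/\delta))$ trials gives $\hat\beta$ within $\varepsilon/8$ of $\beta$, except with probability $\delta^2$. Then perform up to $k=\lceil2\log_5(1/\delta)\rceil$ more trials. After each, use $O(\sigma^2\varepsilon^{-2}\log(1/\delta))$ runs to estimate its configuration's mean to within $\varepsilon/8$, except with probability $\delta^3$. Accept the configuration if this estimate is at least $\hat\beta-\varepsilon/2$.

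When all estimates are accurate, an accepted gap is at most $3\varepsilon/4$. When $\hat\beta$ is accurate, each trial is accepted with probability at least $4/5$. So the error probability is at most $\delta^2+k\delta^3+5^{-k}\le\delta$. The expected number of additional trials is at most $5/4+k\delta^2=O(1)$. $\square$

***Proof of Theorem 3.*** The lower bounds follow from Proposition A.3, the bound $1-\mathbb P(\text{error})\le p\,\mathbb EN$, and (9).

For the upper bound, let $\nu=\sigma^2p/\varepsilon^2+1/\ell$, which tends to 0 by assumption. Follow the two-stage rule, but apply the retraining routine to each batch, with $w=\varepsilon\log(1/\nu)$ and $\xi=\nu$.

Each batch has $n\asymp1/p$ configurations, and $h_{j_*}=O(\varepsilon^c)$. So the event in Proposition A.6 has probability $1-o(1)$, and (7) is at most
$$n+O(\nu\log(1/\nu)/p).$$
The expected number of survivors is $O(\log^a(1/\nu))$. Run each of them $\lceil\sqrt\nu/p\rceil$ more times. Each average has standard deviation at most $\varepsilon\nu^{1/4}$, so the largest error is $o(\varepsilon)$ in probability.

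Cap the runs beyond the first $n$ at $\nu^{1/4}/p$. By Markov's inequality, this cap is reached with probability $o(1)$. Apply the rule to the survivors' averages. Since $w/\varepsilon\to\infty$, these averages have the same Poisson limit as the exact means. The proof of Proposition A.4 therefore applies unchanged, and retraining adds only $o(1/p)$ runs. $\square$
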